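# Conserve Probabilities, Not Logits: The Convex Invariance Principles That Solve Nonlinear Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The MRI principle of Huh and Baidya (2022) requires the label-conditioned mean of a predictor's output to be equal in all environments. It gives a convex program, and it provably removes spurious features in linear models. We determine what happens in nonlinear models. As proposed, MRI fails: with cross-entropy on logits it is equivalent to unconstrained risk minimization in the standard Gaussian model, however many environments are available. If the predicted *probabilities* are conserved instead, the program stays convex and its unique solution is the optimal invariant predictor. This holds for arbitrary latent distributions and injective mixing, under a sharp condition on the environments, and it comes with a dimension-free finite-sample bound. We then characterize all smooth strictly convex losses that can be paired with *any* convex invariance constraint. A successful constraint exists if and only if the loss satisfies one linearity identity, and in that case MRI succeeds. For three or more classes treated symmetrically we solve the identity completely. Up to scaling, the solutions form one curve, from cross-entropy on probabilities to an exponential-plus-linear loss on logits.

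## 1 Introduction

A classifier trained on a few environments will use any feature that predicts the label there, including features whose relation to the label changes after deployment. Invariant learning tries to remove these features by requiring some statistic to agree across the training environments (Peters et al., 2016; Arjovsky et al., 2019).

Invariant Risk Minimization (IRM) conserves $\mathbb E_e[y\mid o]$, where $o$ is the output. Its constraints are non-convex, and both IRM and its practical version can select spurious predictors (Rosenfeld et al., 2021; Kamath et al., 2021). Huh and Baidya (2022) proposed the mirror image, MRI, which conserves $\mathbb E_e[o\mid y]$ and is linear in the predictor. They proved that it works for linear predictors and linear mixing. For nonlinear problems they gave only experiments. This leaves a basic question: can a convex invariance principle solve nonlinear problems, and if so, which one?

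**Related Works.** Matching label-conditioned distributions was studied by Gong et al. (2016). Chen and Bühlmann (2021) analyze its mean-matching form in linear models, and Wu et al. (2025) give target risk bounds for conditionally invariant representations. Nonlinear guarantees are known for matching risks or entire output distributions (Krueger et al., 2021; Maity et al., 2021; Makar and D'Amour, 2022; see also Veitch et al., 2021). They are also known for bilevel and adversarial programs (Toyota and Fukumizu, 2023; Gu et al., 2024) and for latent variable identification (Lu et al., 2021; Li et al., 2023). With a strictly convex loss, these programs are in general not convex in the predictor. The convex mixed-integer approach of Zhang et al. (2026) leaves nonlinear guarantees open.

Conserving label-conditioned mean scores is the *balance* condition of Kleinberg et al. (2017). For the expected error of a randomized classifier it gives the equalized odds linear program of Hardt et al. (2016). There the risk is itself a conserved quantity, but only a decision rule is learned. For the losses studied here, conserving means does not conserve the risk.

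**Our Contributions.**

1. We show that MRI fails in nonlinear problems with both of the losses for which it was proposed (Section 3.1).
2. We prove that cross-entropy with conserved probabilities recovers the invariant conditional distribution (Theorem 3.4), with finite-sample bounds (Section 4). To our knowledge, this is the first such guarantee for a convex invariance constraint under arbitrary nonlinear mixing.
3. We characterize the losses that admit a successful convex constraint (Theorem 5.3) and list the symmetric ones (Theorem 5.5).

| Loss | Conserved output | Always recovers the invariant predictor from spanning environments? |
|---|---|---|
| Square | Prediction | No |
| Cross-entropy | Logits | No |
| Cross-entropy | Probabilities | Yes |
| Exponential plus linear | Logits | Yes |

*Table 1: Pairings of a loss with the MRI constraint, in the sense of Theorem 5.3.*

## 2 Problem Formulation

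We use the causal graph of Rosenfeld et al. (2021) and Huh and Baidya (2022). The label takes $K$ values with positive probabilities $\pi_y$. Environment $e$ generates an invariant feature $z_i$, a spurious feature $z_s$ and an input $x$ by

$$P_e(y,dz_i,dz_s)=\pi_y\,p_y(dz_i)\,q_{e,y}(dz_s),\qquad x=g(z_i,z_s).\tag{1}$$

All spaces are standard Borel, and the distributions are arbitrary. The unknown map $g$ is measurable and injective, so in proofs we regard predictors as functions of $z=(z_i,z_s)$.

There are finitely or countably many training environments, with positive weights summing to one. We write $P_{\rm tr}$ for their mixture, $q_y$ for the corresponding mixture of the $q_{e,y}$, and $\bar p=\sum_y\pi_yp_y$. Risks are denoted by $\mathcal L_e$ and $\mathcal L_{\rm tr}$. The target is the **optimal invariant predictor**

$$f^*_y(z_i)=P(y\mid z_i).$$

Its risk is the same in every environment. It is Bayes optimal when $z_s$ is independent of $y$, so it also minimizes the worst-case risk.

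An output $o(x)$ satisfies **MRI** if

$$\mathbb E_e[o(x)\mid y]=\mathbb E_{e'}[o(x)\mid y]\qquad\text{for all } y \text{ and all training } e,e'.\tag{2}$$

For $y=\pm1$, **MRI-v1** requires only that $\mathbb E_e[oy]$ be conserved.

**Definition 2.1.** Let $\mathcal A_j$ be the closure, in total variation, of the affine hull of the training distributions $\{q_{e,j}\}_e$. The environments are *spanning* if $q_y\in\mathcal A_j$ for all $y,j$.

This is the nonlinear counterpart of the rank condition of Huh and Baidya. Affine combinations may have negative coefficients, so no training environment needs to remove or reverse the spurious correlation. Two examples are the following.

- If all spurious distributions are mixtures of $d+1$ unknown background types, then $d+1$ environments in general position are spanning. Colored MNIST has $d=1$.
- Let $y=\pm1$ and $q_{e,y}=N(y\theta_e,I)$, with $\{\theta_e\}$ dense in some open set. A bounded function with constant integral on $\mathcal A_j$ has constant Gaussian convolution, by analyticity. Spanning follows from the Hahn–Banach theorem.

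**Lemma 2.2.** If the environments are spanning and a bounded output $o$ satisfies MRI, then for all $y,j$,

$$\int o\,d(p_j\otimes q_y)=\int o\,d(p_j\otimes q_j).$$

*Proof.* The map $q\mapsto\int o\,d(p_j\otimes q)$ is linear and continuous. By (2) it is constant on $\mathcal A_j$. ∎

## 3 Logit vs Probability Invariance

### 3.1 Logit Paradigm

In this subsection $y=\pm1$. We first take the logistic loss $\log(1+e^{-yo})$ and conserve the logit $o$, as Huh and Baidya do for classification.

**Theorem 3.1.** Suppose $f^*_+$ has essential infimum $0$ and essential supremum $1$. This holds when $z_i\mid y\sim N(y\theta,I)$ with $\theta\ne0$. Then, for any training environments, the infimum of the logistic risk under MRI or MRI-v1 equals the unconstrained infimum. Along every minimizing sequence, the predicted probability converges in $L^1(P_{\rm tr})$ to $P_{\rm tr}(y=1\mid x)$.

*Proof.* Truncating the Bayes logit gives a predictor with $|o|\le B$ and risk arbitrarily close to the unconstrained infimum. Fix $0<\rho\le1/2$. By assumption there are sets $A_\pm$ with $p_\pm(A_\pm)>0$ and

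$$\rho_\pm:=p_\mp(A_\pm)/p_\pm(A_\pm)\le\rho .$$

Put $h_\pm=\mathbf 1_{A_\pm}/p_\pm(A_\pm)$ and $m_\pm(z_s)=\int o(z_i,z_s)\,p_\pm(dz_i)$. Define $a(z_s)$ and $b(z_s)$ by

$$a-\rho_-b=2B-m_+,\qquad b-\rho_+a=2B+m_- .$$

The right sides lie in $[B,3B]$, so $0\le a,b\le6B$. The predictor $\tilde o=o+ah_+-bh_-$ has $\mathbb E[\tilde o\mid y,z_s]=2By$. It therefore satisfies MRI across all possible environments.

The loss is decreasing and 1-Lipschitz in $yo$. Given $y=1$, its mean increases by at most $\mathbb E[bh_-\mid y=1]\le6B\rho$, and likewise for $y=-1$. Letting $\rho\to0$ proves the first claim. The excess logistic risk is a mean Kullback–Leibler divergence, so Pinsker's inequality gives the second. ∎

Thus the constraint can be met at almost no cost by inflating the logits of easy examples. The square loss fails on a small variant of two-bit Colored MNIST, in which a few digits are unambiguous.

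**Proposition 3.2.** For every $\gamma\in(0,1/3)$ there is a problem with two spanning environments and the following properties. The optimal invariant classifier has accuracy $1-\gamma$. The square-loss solutions of MRI and MRI-v1 have accuracy at most $\gamma$ in some test environment.

*Proof.* Let $y$ be uniform, and let $z_i$ equal $2y$, $y$, $-y$ with probabilities $\gamma$, $1-2\gamma$, $\gamma$. Let $z_s=-y$ with probability $\delta_e$, and $z_s=y$ otherwise. Take $\delta_1\ne\delta_2$ with mean $\delta=\gamma^2/10$. The predictor

$$o=z_s\big(1-\tfrac2\gamma\mathbf 1\{z_i=-2z_s\}\big)$$

has $\mathbb E[o\mid y,z_s]=y$, so it is feasible. Its risk under $\frac12(o-y)^2$ is $2\delta(1-\gamma)/\gamma<\gamma/5$.

A predictor with $z_so\le0$ at some input with $|z_i|=1$ has risk at least $\gamma(1-\delta)/4>\gamma/5$. Hence the solution predicts $z_s$ whenever $|z_i|=1$. Test it where $z_s=-y$ always. ∎

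### 3.2 Probability Paradigm

Now let the output be a probability vector $f(x)$, with loss $-\log f_y(x)$. The risk is convex in $f$, and (2) is linear in $f$.

#### 3.2.1 Variational formulation

Let $M_y=\bar p\otimes q_y$. If $z_i$ is read as a cause of the label, $M_y$ is the input distribution after an intervention sets the label to $y$. Define

$$\Gamma(f)=\sum_y\int f_y\,dM_y-1,\qquad H^2(f)=\sum_y\int\Big(\sqrt{f_y}-\sqrt{f^*_y}\Big)^2dM_y .$$

For two classes, $\Gamma(f)$ is the average causal effect of the label on the predicted probability.

**Lemma 3.3.** Every $f$ satisfies

$$\mathcal L_{\rm tr}(f)-\mathcal L_{\rm tr}(f^*)\ \ge\ 2-2\,\mathbb E_{\rm tr}\sqrt{f_y/f_y^*}\ =\ H^2(f)-\Gamma(f).\tag{3}$$

*Proof.* The inequality is $-\log r\ge2-2\sqrt r$. For the equality, use $P_{\rm tr}(y,dz)=f_y^*M_y(dz)$ and expand the square:

$$H^2(f)=(1+\Gamma(f))+1-2\,\mathbb E_{\rm tr}\sqrt{f_y/f^*_y}.\qquad∎$$

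The lemma is a form of the variational principle behind density ratio estimation (Sugiyama et al., 2008; Nguyen et al., 2010). That method would need samples from $M_y$, which we do not have. The next theorem shows that MRI enforces $\Gamma=0$ without them.

#### 3.2.2 Conservation law

**Theorem 3.4.** Suppose the environments are spanning. Every probability-valued $f$ that satisfies MRI obeys

$$\mathcal L_{\rm tr}(f)\ \ge\ \mathcal L_{\rm tr}(f^*)+H^2(f).\tag{4}$$

Consequently, among all measurable predictors, $f^*$ is the unique minimizer of cross-entropy under MRI, up to $P_{\rm tr}$-null sets.

*Proof.* Since $\bar p=\sum_j\pi_jp_j$ and $\sum_yf_y=1$,

$$\Gamma(f)=\sum_{y,j}\pi_j\int f_y\,d\big(p_j\otimes(q_y-q_j)\big).\tag{5}$$

Every term vanishes by Lemma 2.2, so (3) gives (4). The predictor $f^*$ is feasible because it depends only on $z_i$.

Every element of $\mathcal A_j$ is absolutely continuous with respect to $q_j$. Spanning therefore gives all the $q_y$ the same null sets. So $H(f)=0$ forces $f=f^*$ almost everywhere. ∎

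**Remark (regression).** The theorem also holds for real labels and finitely many environments. Let $f_y(x)$ be a predictive density, conserve $\mathbb E_e[f_y(x)\mid j]$ for all pairs of label values $y,j$, and assume $\mathcal L_{\rm tr}(f^*)$ is finite. In the proofs, replace $\sum_y$ by $\int dy$ and $\sum_j\pi_j$ by $\int\pi(dj)$. Tonelli's theorem justifies the exchanges.

#### 3.2.3 MRI-v1

Let $y=\pm1$ and $o=f_+-f_-=\tanh(\text{logit}/2)$. Define the *mirror environment* by exchanging $q_+$ and $q_-$. Then (5) reads

$$\Gamma(f)=\tfrac12\big(\mathbb E_{\rm tr}[oy]-\mathbb E_{\rm mirror}[oy]\big).$$

If the mirror is an affine combination of training environments, conserving the single number $\mathbb E_e[oy]$ already gives (4). This covers the two color environments of Colored MNIST combined with *any* invariant mechanism, including that of Proposition 3.2. The only change to the original algorithm is a $\tanh$ inside the constraint.

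## 4 Methods

### 4.1 Constrained optimization problem

Take $m$ equally weighted environments. Let $C_e(f)$ be the soft confusion matrix,

$$C_e(f)_{yj}=\mathbb E_e\big[f_y(x)\mathbf 1\{\text{label}=j\}\big].$$

Let $c(f)$ collect the centered matrices $C_e(f)-\frac1m\sum_{e'}C_{e'}(f)$. The program of Theorem 3.4 minimizes $\mathcal L_{\rm tr}(f)$ subject to $c(f)=0$.

### 4.2 Soft-constraint method

Given $n$ independent samples from each environment, we minimize the empirical objective

$$\hat J(f)=\hat{\mathcal L}_{\rm tr}(f)+\mu\|\hat c(f)\|^2,$$

where $\|\cdot\|$ is the Euclidean norm. This objective is convex in the outputs.

Spanning need only hold approximately. For any $K\times K$ matrices $\lambda=(\lambda_e)$ with $\sum_e\lambda_e=0$, define

$$\varepsilon(\lambda)=\sum_{y,j}\pi_j\Big\|q_y-q_j-\sum_e\lambda_{e,yj}\,q_{e,j}\Big\|_1 .$$

Spanning means that $\varepsilon(\lambda)=0$ for some $\lambda$. The algorithm does not need to know $\lambda$.

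**Theorem 4.1.** Fix $\lambda$, $\mu>0$ and a finite class $\mathcal F$, and put $\zeta=\log(3|\mathcal F|/\delta)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$H^2(f)\le\hat J(f)-\hat J(f^*)+\varepsilon(\lambda)+\frac{\|\lambda\|^2}{4\mu}+\frac{4\mu m\log(3/\delta)}n+\|\lambda\|\sqrt{\frac{2\zeta}n}+\frac{2\zeta}{mn}.$$

The term $\hat J(f)-\hat J(f^*)$ accounts for approximation and optimization error. For networks stored in $b$ bits, $\log|\mathcal F|\le b$. The next result needs no spanning assumption.

**Corollary 4.2.** Draw the environments i.i.d., and let $\nu_y$ be the law of the random distribution $q_{e,y}$. Suppose $\nu_y\le B\nu_j$ for all $y,j$. Suppose also that $\int(dq_{e,y}/dq_0)^2dq_0\le\chi$ almost surely, for a fixed distribution $q_0$. If $f^*\in\mathcal F$, $\log|\mathcal F|\le mn$ and $\mu=\sqrt n/m$, then a minimizer $\hat f$ of $\hat J$ over $\mathcal F$ satisfies

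$$H^2(\hat f)=O_P\Big(m^{-1/2}+n^{-1/2}+\sqrt{\log|\mathcal F|/(mn)}\Big),$$

with constants depending only on $K,B,\chi$.

Both proofs are in Appendix B. The corollary covers the Gaussian model when the $\theta_e$ have a density on a centered ball of radius $R$, bounded above and away from zero. There $\chi=e^{R^2}$ in every dimension.

**Remark (test error).** Suppose a test environment has $q'_j\le Dq_y$ for all $j,y$. Its input distribution is then at most $DM_y$ for each $y$. Cauchy–Schwarz gives $\mathbb E_{\rm test}\|f-f^*\|_1\le2\sqrt D\,H(f)$.

## 5 Analytic Results

### 5.1 General Convex Principles

We now allow both the loss and the constraint to vary. Let $O\subseteq\mathbb R^k$ be open and convex, with $k\ge1$. We call a loss $(l_y)$ on $O$ **regular** if the following hold.

- Each $l_y$ is convex and $C^2$, and $\sum_y\nabla^2l_y$ is positive definite.
- For every $t\in(0,\infty)^K$, the function $\sum_yt_yl_y$ attains its minimum, at a point $\phi(t)$.
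- The points $\phi(t)$ affinely span $\mathbb R^k$.

The last condition only removes redundant output coordinates. The link $\phi$ is scale invariant, and it is $C^1$ by the implicit function theorem. The optimal invariant output is $o^*=\phi(f^*)$.

**Definition 5.1.** Let $w(x)$ be a finite-valued feature whose joint distribution with $y$ is positive and is the same in all training environments. We call the output $\phi(P(\cdot\mid w))$ *doubly invariant*. A *convex principle* is any rule that assigns to the training distributions a convex set of predictors containing all doubly invariant ones.

A doubly invariant predictor obeys the conservation laws of both IRM and MRI. Its joint distributions with the label are those of $o^*$ in a problem with $z_i=w$. So any constraint that reads only these joint distributions, and always accepts $o^*$, must accept it. MRI is a convex principle.

**Definition 5.2.** A regular loss is *reciprocal* if there are matrices $A_y$ such that

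$$\nabla l_y(\phi(t))=\frac{A_yt}{t_y}\qquad\text{for all } y \text{ and all } t\in(0,\infty)^K.\tag{6}$$

Equivalently, each $G_y(t)=t_y\nabla l_y(\phi(t))$ is linear. For every regular loss, $G_y$ is positively homogeneous of degree one, and $\sum_yG_y=0$.

Call a problem *finite* if it has finitely many latent values and environments, and all $P(z_i,y)$ are positive.

**Theorem 5.3.** For a regular loss, the following are equivalent.

(a) The loss is reciprocal.

(b) In every finite spanning problem, $o^*$ is the unique risk minimizer under MRI, on the training support.

(c) Some convex principle has, in every finite spanning problem, a risk minimizer that depends only on $z_i$.

If (a) fails, there is a spanning problem with ten inputs on which all convex principles fail. Each of them admits a predictor that has smaller risk than every function of $z_i$, in every training environment.

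*Proof.* Clearly (b) implies (c). Section 5.2 proves the last statement, and hence that (c) implies (a).

Assume (a). Write $a_{yj}$ for column $j$ of $A_y$, so that $\sum_ya_{yj}=0$. Let $o$ satisfy MRI and put $h=o-o^*$, which also satisfies MRI. Apply (6) at $t=(\pi_jp_j(z_i))_j$, and then Lemma 2.2:

$$\mathbb E_{\rm tr}\langle\nabla l_y(o^*),h\rangle=\sum_{y,j}\pi_j\Big\langle a_{yj},\int h\,d(p_j\otimes q_y)\Big\rangle=\sum_j\pi_j\Big\langle\sum_ya_{yj},\int h\,d(p_j\otimes q_j)\Big\rangle=0 .$$

By convexity, $o^*$ is a minimizer. The $q_y$ have the same support, so every label occurs at every training input. The risk is therefore strictly convex there, which proves (b). ∎

The same computation applies to arbitrary latent spaces, provided that $f^*>0$, the outputs $o$ and $o^*$ are bounded, and $o^*$ has finite risk.

### 5.2 Minimal Example: Five Invariant Values and One Spurious Bit

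Suppose $G_{y_0}$ is not linear. An additive, positively homogeneous map on the open orthant extends to a linear map. So there are positive vectors $t^1,t^2$ and $t^3=t^1+t^2$ such that

$$D_y=G_y(t^1)+G_y(t^2)-G_y(t^3)$$

has $D_{y_0}\ne0$. Note that $\sum_yD_y=0$.

By regularity, there are positive probability vectors $a^\pm$ such that $v=\phi(a^+)-\phi(a^-)$ satisfies $\langle D_{y_0},v\rangle<0$. Scale $t^1,t^2,t^3$ down together until $t^\pm=\frac12a^\pm-t^3$ are positive.

*The problem.* Let $z_i\in\{1,2,3,+,-\}$, with $P(z_i,y)=t^{z_i}_y$. These numbers sum to one. Let $z_s=\pm1$ have mean $\theta_e$ given $y=y_0$, and mean $-\theta_e$ given any other label. Take finitely many distinct values $\theta_e\in(0,1)$, at least two. Each $\mathcal A_j$ then contains all distributions of $z_s$, so the environments are spanning.

*A doubly invariant predictor that uses $z_s$.* Define

$$w=\begin{cases}z_s,&z_i\in\{1,2\},\\-z_s,&z_i=3,\\\pm1,&z_i=\pm.\end{cases}$$

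Because $t^1+t^2=t^3$, we have $P_e(w=\pm1,y)=\frac12a^\pm_y$ in every environment. So $\tilde o=\phi(a^w)$ is doubly invariant, and so is $o^*$. Every convex principle therefore admits $o_\epsilon=(1-\epsilon)o^*+\epsilon\tilde o$ for $0\le\epsilon\le1$.

*The risk decreases.* The difference $\tilde o-o^*$ equals $\frac12wv$ plus a function of $z_i$. Functions of $z_i$ contribute nothing to the derivative of the risk at $o^*$, because $\sum_yG_y=0$. Hence

$$\frac{d}{d\epsilon}\mathcal L_e(o_\epsilon)\Big|_{\epsilon=0}=\frac12\sum_y\mathbb E_e[z_s\mid y]\,\langle D_y,v\rangle=\theta_e\langle D_{y_0},v\rangle<0 .$$

For small $\epsilon$, the predictor $o_\epsilon$ beats $o^*$ in every training environment. Since $o^*$ is the best function of $z_i$, this completes the proof of Theorem 5.3. ∎

**Remark.** The example also defeats every nonnegative convex penalty that vanishes on doubly invariant predictors, at every penalty weight, since $o_\epsilon$ has zero penalty. Reweighting the training environments or minimizing their maximum risk does not help either.

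**Corollary 5.4.** No convex principle satisfies Theorem 5.3(c) for a regular loss of either of the following kinds.

1. The loss has the form $l_y(o)=\Phi(o)-\langle b_y,o\rangle+c_y$.
2. Each $\nabla^2l_y$ is positive definite, and $k<K-1$.

*Proof.* (1) On the simplex, $G_y(t)=t_y(\sum_jt_jb_j-b_y)$, which tends to zero at every vertex. If it were linear it would vanish. Then all $b_j$ would be equal and $\phi$ would be constant, contrary to regularity.

(2) Suppose (6) holds. Differentiating in a direction $r$ with $r_y=0$ gives $t_y\nabla^2l_y\,D\phi(t)\,r=A_yr$. Hence

$$\ker D\phi(t)=N_y\oplus\mathbb Rt,\qquad N_y=\{r:r_y=0,\ A_yr=0\}.$$

Since $\phi$ is not constant, $\dim N_y\le K-2$. Choosing two values of $t$ that are independent modulo $N_y$ shows that $N_y=\bigcap_t\ker D\phi(t)$. So $N_y$ does not depend on $y$, which forces $N_y=0$. Thus $D\phi$ has rank $K-1$, and $k\ge K-1$. ∎

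Huh and Baidya obtain (2) by differentiating the loss with respect to the label, which works because their losses have the first form. Part 1 shows that every regular loss of that form fails. Part 2 rules out scalar regression with positively curved losses as soon as the label takes three values. This is why our regression remark uses a full predictive density.

**Remark.** Suppose $z_i$ takes just $K$ values, with linearly independent posteriors. Then $G_y$ agrees with a linear map on the vectors that occur, so the proof of (a)⇒(b) works for every regular loss. Two-bit Colored MNIST is of this kind, so it cannot reveal the failure.

### 5.3 Classification of Symmetric Losses

Let $V=\{o\in\mathbb R^K:\sum_yo_y=0\}$, the space of centered logits or centered probabilities. A loss on $O\subseteq V$ is *symmetric* if permuting labels and coordinates together leaves it unchanged.

**Theorem 5.5.** Let $K\ge3$. Up to a nonzero scaling of the output and a positive affine change of the loss, the symmetric reciprocal losses on open subsets of $V$ are exactly the following.

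1. The exponential-plus-linear loss on all of $V$:
$$l^0_y(o)=\sum_je^{o_j-o_y}-Ko_y .$$
2. For $0<\alpha<1/K$, the following loss on $\{o:\min_j\operatorname{softmax}_j(o)>\alpha\}$:
$$l^\alpha_y(o)=-\frac1\alpha\log\Big(1-\alpha\sum_je^{o_j-o_y}\Big)-Ko_y .$$
3. Cross-entropy on probabilities, $-\log f_y$, where $f=o+\mathbf 1/K$ lies in the open simplex.

The proof is in Appendix A. The family in item 2 tends to item 1 as $\alpha\to0$, and, after rescaling, to item 3 as $\alpha\to1/K$.

Within this class, the type of output therefore determines the loss. A model that outputs probabilities must use cross-entropy. A model with unconstrained outputs must use $l^0$, and the softmax link is then forced.

Three classes are needed for this rigidity. For $K=2$, take any $C^1$ bijection $\eta:O\to(0,1)$ with $\eta'>0$. Then $l_+'=-1/\eta$ and $l_-'=1/(1-\eta)$ define a reciprocal loss.

### 5.4 Spanning Is Necessary

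With cross-entropy, no other convex principle can work under a weaker condition on the environments.

**Proposition 5.6.** Suppose $f^*>0$ and $p_1,\dots,p_K$ are linearly independent. If the environments are not spanning, $f^*$ does not minimize cross-entropy under MRI on probabilities. If the input also contains an independent uniform variable $U\in[0,1]$, the same holds for every convex principle.

*Proof.* Let $q_y\notin\mathcal A_j$. The Hahn–Banach theorem in $L^1(\sum_rq_r)$ gives a bounded $h(z_s)$ whose integral is $0$ on $\mathcal A_j$ and $1$ under $q_y$. Linear independence gives bounded functions $b_r(z_i)$ with $\pi_{r'}\int b_r\,dp_{r'}=\mathbf 1\{r=r'\}$. For small $\rho>0$, set

$$w=\mathbf 1\big\{U\le\tfrac12+\rho(b_y-b_j+b_jh)\big\}.$$

In each training environment, $P_e(w=1,\cdot)=\frac12\pi+\rho(\mathbf e_y-\mathbf e_j)$, where $\mathbf e_y$ is a coordinate vector. Hence

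$$\tilde f=P(\cdot\mid w)=\pi+2\rho(2w-1)(\mathbf e_y-\mathbf e_j)$$

is doubly invariant, and $\Gamma(\tilde f)=4\rho\int w\,d(M_y-M_j)=4\rho^2$.

If $f^*$ is feasible, so is the segment from $f^*$ to $\tilde f$. Along it, the risk has initial derivative $1-\mathbb E_{\rm tr}[\tilde f_{\rm label}/f^*_{\rm label}]=-\Gamma(\tilde f)<0$. For MRI without $U$, average $\tilde f$ over $U$. This preserves both (2) and $\Gamma$. ∎

### 5.5 Shifting Invariant Features

MRI needs the distribution of $z_i$ to be fixed, but Lemma 3.3 does not. Consider the wider model

$$P_e(dz_i,y,dz_s)=P_e(dz_i)\,f^*_y(z_i)\,q_e(dz_s\mid z_i,y),$$

in which only the label mechanism is invariant. Let $M_y$ be the training mixture of the distributions $P_e(dz_i)\,q_e(dz_s\mid z_i,y)$. Replace MRI by the linear constraints

$$\mathbb E_e[f_y(x)]=P_e(y)\qquad\text{for all } e,y.\tag{7}$$

**Proposition 5.7.** Suppose each $M_y-M_1$ lies in the closed linear span of the training input distributions. Then $f^*$ satisfies (7), and every $f$ that satisfies (7) obeys (4).

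*Proof.* Feasibility of $f^*$ is the tower property. We still have $P_{\rm tr}(y,dz)=f^*_yM_y(dz)$, so Lemma 3.3 holds. By (7), $f-f^*$ integrates to zero under each training input distribution. Since $\sum_y(f_y-f_y^*)=0$,

$$\Gamma(f)=\sum_y\int(f_y-f^*_y)\,d(M_y-M_1)=0.\qquad∎$$

For example, let $P_e(dz_i)$ be a mixture of $a$ fixed distributions, and let each $q_{e,y}$ be a mixture of $d+1$ fixed distributions. The input distribution is bilinear in the two sets of weights, which span spaces of dimensions $a$ and $Kd+1$. Each $M_y$ is a mixture of input distributions of this form. So $a(Kd+1)$ generic environments suffice.

Equation (7) is the usual moment condition with the environment as an instrument. In the variational formulation of Huh and Baidya, it is IRM restricted to constant perturbations of the logits. So a restricted form of IRM can also be convex and exact.

## 6 Discussion

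Among convex constraints, MRI was the right choice: for a given regular loss, it solves all finite spanning problems whenever any convex principle does. Its nonlinear failure comes from the loss it was paired with. Conserving probabilities repairs this and keeps the usual training loss.

**Limitations.** Convexity here is in the predictor's outputs and does not imply convexity in the weights of a network. Theorems 5.3 and 5.5 concern regular losses, so they exclude linear and hinge losses. The explicit list also assumes symmetry and outputs in $V$.

Spanning is a real restriction. Suppose there are ten classes, each with its own color, and the environments vary only one shared correlation strength. These environments are not spanning, although the non-convex constraint of equal risks identifies $f^*$. Proposition 5.6 shows that, for cross-entropy, this is an unavoidable cost of convexity.

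Our test guarantees require overlap with the training inputs. We report no experiments.

## Appendix A: Proof of Theorem 5.5

Let $\Pi=I-\mathbf 1\mathbf 1^\top/K$ and $T=\sum_jt_j$. Gradients are taken in $V$.

**The listed losses are reciprocal.** Cross-entropy is regular, with link $\Pi t/T$ and $G_y(t)=-T\,\Pi\mathbf e_y$, which is linear.

For $0\le\alpha<1/K$, put $\kappa=1/(1-K\alpha)$ and $\beta=\alpha\kappa$, so that $\kappa=1+K\beta$. The function $\sum_je^{o_j-o_y}$ has positive definite Hessian on $V$. Hence so does $l_y^\alpha$, and its domain is convex. With $s=\operatorname{softmax}(o)$,

$$\nabla l^\alpha_y=\frac{s-\mathbf e_y}{s_y-\alpha}+\mathbf 1-K\mathbf e_y .$$

At $o=\Pi\log(t+\beta T\mathbf 1)$ we have $s=\alpha\mathbf 1+t/(\kappa T)$, and therefore

$$t_y\nabla l_y^\alpha=t+\beta T\mathbf 1-\kappa T\mathbf e_y+t_y(\mathbf 1-K\mathbf e_y).$$

These vectors sum to zero over $y$, so this $o$ is the link. They are linear in $t$, so the loss is reciprocal. Its columns are $a_{yj}=\Pi(\mathbf e_j-\kappa\mathbf e_y)$ for $j\ne y$.

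**Equations for the link.** Conversely, let $l$ be symmetric and reciprocal. Then $\phi$ commutes with permutations, and $\phi(\mathbf 1)=0$. For $j\ne y$, the column $a_{yj}$ is fixed by all permutations that fix $y$ and $j$. So there are constants $u,v$ with

$$a_{yj}=\Pi(u\mathbf e_j+v\mathbf e_y)\qquad(j\ne y).$$

The remaining columns are determined by $\sum_yA_y=0$. Also $(u,v)\ne(0,0)$, since otherwise every $\phi(t)$ would minimize $\sum_yl_y$ and $\phi$ would be constant.

Let $J=D\phi(t)$, with $J_{ji}=\partial\phi_j/\partial t_i$. Its columns sum to zero, and $Jt=0$. Differentiating (6) gives

$$a_{yj}=t_y\nabla^2l_y(\phi(t))\,J\mathbf e_j\qquad(j\ne y).$$

Thus $J$ never vanishes, and the matrix

$$S_{ij}=\langle J\mathbf e_i,a_{yj}\rangle=uJ_{ji}+vJ_{yi}\qquad(i,j\ne y)$$

is symmetric and positive semidefinite. Symmetry says that, for distinct $i,j,y$,

$$u(J_{ji}-J_{ij})+v(J_{yi}-J_{yj})=0.\tag{8}$$

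We use one elementary fact.

**(F)** If a $C^1$ map on a connected open set of dimension at least two has Jacobian $\omega(\cdot)I$, then $\omega$ is constant.

Indeed, on a box each component depends only on its own variable. So $\omega$ depends only on the first variable, and also only on the second.

**Case $v=0$.** By (8), $J$ is symmetric, so $J\mathbf 1=0$. Then $\phi(t)=\phi(t+r\mathbf 1)=\phi(\mathbf 1+t/r)\to0$ as $r\to\infty$. This makes $\phi$ constant, which is impossible.

**Case $u=0$.** By (8), the off-diagonal entries of $J$ are constant along each row. The zero column sums give $J=b\mathbf 1^\top+\omega I$ for a vector $b$ and a scalar $\omega$. Then $Jt=0$ gives $J=\omega T\,D(t/T)$. By (F) on the simplex, $\phi$ is a constant multiple of the cross-entropy link $\Pi t/T$.

**Case $uv\ne0$.** Put $\kappa=-v/u$ and $\beta=(\kappa-1)/K$.

*Step 1: convexity bounds $\beta$.* At $t=\mathbf 1$, symmetry gives $J=c\Pi$ with $c\ne0$. There $S=cu(I+\beta\mathbf 1\mathbf 1^\top)$, a matrix of size $K-1\ge2$. Positive semidefiniteness gives $cu>0$ and $\beta\ge-1/(K-1)$. In particular, $\beta>-1$ and $\kappa>-1$.

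*Step 2: solve (8) at each point.* Define $W_{ij}=(J_{ji}-J_{ij})/\kappa$. By (8), also $W_{ij}=J_{yi}-J_{yj}$ for each $y\ne i,j$. For distinct $i,j,y$, compute $\Sigma=W_{ij}+W_{jy}+W_{yi}$ from both formulas. The result is $\Sigma=-\kappa\Sigma$, so $\Sigma=0$. Hence $W_{ij}=(\xi_j-\xi_i)/K$ for a vector $\xi$, determined up to an additive constant.

Let $B=I+\beta\mathbf 1\mathbf 1^\top$, now of size $K$. It is invertible because $\kappa\ne0$. The matrix $J^\xi=\Pi\operatorname{diag}(\xi)B$ has off-diagonal entries

$$J^\xi_{ji}=\beta(\xi_j-\bar\xi)-\xi_i/K,$$

where $\bar\xi$ is the mean of $\xi$. So $J-J^\xi$ is symmetric, and its off-diagonal entries are constant along each row. They are therefore all equal. Adding a constant to $\xi$ makes them zero, and the zero column sums then give $J=J^\xi$.

The linear map $\xi\mapsto J^\xi$ is injective, so $\xi(t)$ is continuous. The equation $Jt=0$ now says

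$$\xi_j(t)\,(Bt)_j=\omega(t)\qquad\text{for all } j,\tag{9}$$

for a continuous function $\omega$.

*Step 3: integrate.* The convex cone $\Omega=\{t>0:Bt/\kappa>0\}$ contains $\mathbf 1$. On it, let $\psi(t)=\Pi\log(Bt/\kappa)$. By (9), $D\phi=\omega D\psi$. On the slice $T=1$, the map $\psi$ is a diffeomorphism onto a connected open subset of $V$. Applying (F) to $\phi\circ\psi^{-1}$ shows that $\omega$ is constant on $\Omega$. The constant is nonzero because $J\ne0$.

Suppose $\beta<0$. Then $(Bt)_1=t_1+\beta T$ takes both signs, so $\Omega$ has a boundary point inside the open orthant. Some $(Bt)_j$ vanishes there, so (9) gives $\omega=0$, contradicting continuity. Therefore $\beta\ge0$, and $\phi$ is a constant multiple of the link of $l^\alpha$, with $\alpha=\beta/\kappa\in[0,1/K)$.

**Recovering the loss.** In both possible cases there is a listed loss $\tilde l$, with domain $\tilde O$, such that $\phi=\omega\tilde\phi$ and $A_y=\tau\tilde A_y$ for nonzero constants $\omega,\tau$. The link $\tilde\phi$ maps onto $\tilde O$. So (6) gives $\nabla l_y(\omega o)=\tau\nabla\tilde l_y(o)$ on $\tilde O$, that is,

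$$l_y(\omega o)=\omega\tau\,\tilde l_y(o)+\text{const}.$$

Symmetry makes the constant independent of $y$, and convexity gives $\omega\tau>0$. Finally, at each boundary point of $\tilde O$, some $\tilde l_y$ tends to infinity. The connected set $O$ thus contains $\omega\tilde O$ and none of its boundary points, so $O=\omega\tilde O$. ∎

## Appendix B: Proofs for Section 4

**Proof of Theorem 4.1.** Equation (5) and $\sum_e\lambda_e=0$ give

$$\Gamma(f)\le\varepsilon(\lambda)+\langle\lambda,c(f)\rangle.\tag{10}$$

We use three events, each of probability at least $1-\delta/3$.

*The risk.* We use the Hellinger affinity argument of Barron and Cover (1991). Let $\Delta(f)=\hat{\mathcal L}_{\rm tr}(f)-\hat{\mathcal L}_{\rm tr}(f^*)$. By independence, the bound $a\le e^{a-1}$ and (3),

$$\mathbb E\,e^{-mn\Delta(f)/2}=\prod_e\Big(\mathbb E_e\sqrt{f_y/f^*_y}\Big)^n\le e^{-mn(H^2(f)-\Gamma(f))/2}.$$

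Markov's inequality and a union bound give, for all $f\in\mathcal F$,

$$H^2(f)\le\Delta(f)+\Gamma(f)+2\zeta/(mn).\tag{11}$$

*The constraint.* A sample from environment $e$ contributes at most $\|\lambda_e\|/n$ in absolute value to $\langle\lambda,\hat c(f)\rangle$. Hoeffding's inequality and a union bound give, for all $f\in\mathcal F$,

$$\langle\lambda,c(f)\rangle\le\langle\lambda,\hat c(f)\rangle+\|\lambda\|\sqrt{2\zeta/n}.\tag{12}$$

*The penalty at $f^*$.* We have $c(f^*)=0$. Each sample's confusion matrix is nonnegative with norm at most one, and centering is an orthogonal projection. So $\mathbb E\|\hat c(f^*)\|^2\le m/n$, and replacing one sample changes $\|\hat c(f^*)\|$ by at most $\sqrt2/n$. McDiarmid's inequality gives

$$\|\hat c(f^*)\|^2\le\frac mn\Big(1+\sqrt{\log(3/\delta)}\Big)^2\le\frac{4m\log(3/\delta)}n.\tag{13}$$

Finally,

$$\Delta(f)+\langle\lambda,\hat c(f)\rangle\le\Delta(f)+\mu\|\hat c(f)\|^2+\frac{\|\lambda\|^2}{4\mu}=\hat J(f)-\hat J(f^*)+\mu\|\hat c(f^*)\|^2+\frac{\|\lambda\|^2}{4\mu}.$$

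Combining this with (10)–(13) proves the theorem. ∎

**Proof of Corollary 4.2.** Fix $y,j$. Let $r_e=(d\nu_y/d\nu_j)(q_{e,j})$, with average $\bar r$, and set $\lambda_{e,yj}=(r_e-\bar r)/m$. Then $\mathbb Er_e=1$ and $\mathbb Er_e^2\le B$. Moreover,

$$q_y-q_j-\sum_e\lambda_{e,yj}q_{e,j}=\frac1m\sum_e(q_{e,y}-r_eq_{e,j})+(\bar r-1)q_j .$$

Regard these measures as densities in $L^2(q_0)$. The summands are independent and centered, with mean squared norm at most $4B\chi$. The last term has mean squared norm at most $B\chi/m$. The $L^1(q_0)$ norm is at most the $L^2(q_0)$ norm, so

$$\mathbb E\,\varepsilon(\lambda)\le3K\sqrt{B\chi/m},\qquad\mathbb E\|\lambda\|^2\le K^2B/m .$$

Apply Markov's inequality to these two quantities. Then apply Theorem 4.1 conditionally on the environments, with $\mu=\sqrt n/m$ and $\hat J(\hat f)\le\hat J(f^*)$. ∎
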